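# Sharp Limits on Certifying Causal Direction in the Functional Linear Non-Gaussian Acyclic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For scalar variables, the Linear Non-Gaussian Acyclic Model (LiNGAM) allows a causal direction to be announced with a controlled probability of error. Yang, Lee, Zhang and Suzuki extended the model to random functions (Func-LiNGAM). We show that error control does not survive this extension, and we determine what replaces it. For infinite-dimensional curves, no test of the reverse direction has power above its size, even when all competing models are identifiable and have invertible operators. A sample can only exclude reverse operators up to some norm. If the covariance eigenvalues of the effect decay like $j^{-a}$, the optimal order of this norm for $n$ observations is $n^{a/2+1/4}$. The lower bound uses reverse models with a fixed Gaussian noise, which hide a faint copy of the non-Gaussian residual in high-order components. The matching procedure is valid under every distribution at every sample size, and it does not need to know $a$. Methods restricted to the first $n$ population principal component scores fall short by a factor of at least order $n^{1/4}$.

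## 1. Introduction

Causal discovery aims to tell cause from effect using observational data. An identifiability theorem says that the distribution determines the answer. An investigator has only a sample, however, and also needs to know when the sample justifies drawing an arrow.

For LiNGAM (Shimizu et al., 2006), both needs are met. The Darmois–Skitovich theorem gives identifiability. Genin and Mayo-Wilson (2020) showed that the direction is also *statistically decidable*: a method that may abstain can keep the probability of a wrong arrow below $\alpha$ at every sample size and still converge to the right arrow. Genin (2021) showed that latent confounders destroy this property.

Motivated by fMRI and EEG data, Yang et al. (2024) replaced the variables by random functions and the coefficients by bounded operators. They stated an identifiability theorem for invertible operators and proposed an algorithm based on functional principal component analysis (FPCA). We ask how far their population statement can be strengthened to a statement about samples.

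The obstacle is that a curve has many directions of small variance, and an operator can amplify them. Let $\lambda_j$ be the covariance eigenvalues of the effect. A reverse model can store the non-Gaussian residual in an unknown direction among about $n$ high-order components. If the stored copy has variance below $n^{-1/2}\lambda_n$, then $n$ observations do not reveal it. Reading the copy takes an operator of norm $n^{1/4}\lambda_n^{-1/2}$. We prove that this is the exact threshold, up to constants.

Previous work on functional causal discovery concerns identifiability or consistency. Zhou et al. (2023) and Roy et al. (2023) treat models with a finite-dimensional causal part. Li and Tan (2026) prove consistency under an ordering condition on conditional covariances. Hardness theorems of the form "power is at most size" were proved for conditional independence by Shah and Peters (2020), and for Gaussian functional data by Lundborg et al. (2022).

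The closest work to ours is that of Müller et al. (2025) on distribution-free falsification of model classes. Our Theorem 2 adapts their resampling argument. That argument takes effect only when a class interpolates about $n^2$ points. Their sharper bound for linear models uses noiseless null laws and does not control the norm. Neither gives the threshold found here, which is the main result of this paper. We obtain four results.

- Without a norm bound, the direction between infinite-dimensional random functions cannot be certified (Theorem 2).
- For a class of Func-LiNGAMs with Gaussian components, identifiable reverse models of norm $O(n^{a/2+1/4})$ cannot be excluded (Theorem 4).
- The first $M$ principal component scores cannot exclude norms beyond order $\lambda_M^{-1/2}$, at any sample size (Proposition 5).
- One distribution-free procedure attains $n^{a/2+1/4}$ (Theorems 7 and 8). Hence, on a class where both bounds apply, a prior norm bound $L$ leads to sample complexity $\Theta(L^{4/(2a+1)})$ (Corollary 9).

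Section 2 sets up the problem. Section 3 proves the lower bounds, and Section 4 gives the procedure. Section 5 combines them and presents an example. Section 6 concludes.

## 2. Background

### 2.1 Func-LiNGAM

Let $f_1,f_2$ be random elements of separable, infinite-dimensional real Hilbert spaces $\mathscr H_1,\mathscr H_2$. A *forward* and a *reverse* representation are, respectively,

$$f_2=Tf_1+h,\qquad h\perp\!\!\!\perp f_1, \tag{1}$$

$$f_1=Sf_2+h',\qquad h'\perp\!\!\!\perp f_2, \tag{2}$$

where $T$ and $S$ are bounded linear operators.

Let $\mathcal R$ be the class of laws that have no forward representation and have a reverse one in which

- $S$ is invertible;
- $f_2$ and $h'$ are centered and square integrable, with injective covariance operators;
- $f_2$ is non-Gaussian.

These are identifiable Func-LiNGAMs with direction $f_2\to f_1$. Write $\mathcal R_L$ for the subclass with $\|S\|\le L$.

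We do not use the identifiability theorem of Yang et al., and instead check identifiability in each construction. For this we need the following result.

**Proposition 1 (Ghurye and Olkin, 1962).** *Let $\xi_1,\xi_2$ be independent random vectors in $\mathbb R^d$, and let $A_1,A_2,B_1,B_2$ be invertible matrices. If $A_1\xi_1+A_2\xi_2$ and $B_1\xi_1+B_2\xi_2$ are independent, then $\xi_1$ and $\xi_2$ are Gaussian.*

We also use Cramér's theorem: independent summands of a Gaussian vector are Gaussian.

### 2.2 Certifying a Direction

We observe $n$ independent copies of $(f_1,f_2)$, with each curve recorded completely. A *test* is a measurable function $\phi$ of the sample with values in $[0,1]$, read as the probability of announcing $f_1\to f_2$. Its *size* on a class is the supremum of $\mathbb E_{Q^n}\phi$ over $Q$ in that class.

For a law $P$, define

$$\rho(P)=\inf\{\|S\|:\ f_1-Sf_2\perp\!\!\!\perp f_2\text{ under }P\},\qquad \inf\emptyset=\infty .$$

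The direction of a forward model is identifiable exactly when $\rho(P)=\infty$. A *level-$\alpha$ certificate* is a statistic $\hat L\in[0,\infty]$ such that

$$Q^n\big(\hat L>\rho(Q)\big)\le\alpha\quad\text{for every law }Q .$$

It asserts that no reverse model of norm less than $\hat L$ is correct. The test $\mathbf 1\{\hat L>L\}$ then has size at most $\alpha$ on $\mathcal R_L$.

Below, TV is total variation distance, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the usual order on self-adjoint operators. Constants $c,C$ may depend on the fixed law $P$ and on $\alpha$, but not on $n$.

## 3. Lower Bounds for Functional Data

### 3.1 Operators of Unrestricted Norm

**Theorem 2.** *Suppose both marginals of $P$ give probability zero to every finite-dimensional subspace. Then, for every $n$ and every test $\phi$,*

$$\mathbb E_{P^n}\phi\le\sup_{Q\in\mathcal R}\mathbb E_{Q^n}\phi .$$

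**Proof.** Draw $N$ pairs $(x_i,y_i)$ independently from $P$. Almost surely the $x_i$ are linearly independent, and so are the $y_i$. Fix such an outcome. Define $Sy_i=x_i$, and extend $S$ by a unitary map between the orthogonal complements of the two spans. Then $S$ is bounded and invertible.

For $\eta\in(0,1)$, take independent

$$f_2\sim(1-\eta)\,\mathrm{Unif}\{y_1,\dots,y_N\}+\eta\nu_2,\qquad h'\sim(1-\eta)\delta_0+\eta\nu_1 .$$

Here $\nu_1,\nu_2$ are Gaussian with injective covariances, and their means are chosen to center the mixtures. Let $Q$ be the law of $(Sf_2+h',f_2)$. Both mixtures have injective covariances. Also, $f_2$ is non-Gaussian, because it is nonconstant and has an atom.

Suppose $Q$ satisfied (1). When either $f_2$ or $h'$ comes from its Gaussian component, $f_1$ has no atoms. Hence $f_2=y_1$ almost surely on the event $\{f_1=x_1\}$, which has positive probability. So $h$ is constant on that event, and by independence it is constant almost surely. Then $Th'=(I-TS)f_2-h$ is both a function of $f_2$ and independent of $f_2$, so it is constant. This forces $T=0$ and makes $f_2$ constant, a contradiction. Thus $Q\in\mathcal R$.

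The law $Q^n$ is within $2n\eta$ in total variation of $n$ draws with replacement from the $N$ pairs. Averaged over the pairs, these draws have law $P^n$ conditionally on no index being repeated. A repeat has probability at most $n^2/(2N)$. Therefore

$$\mathbb E_{P^n}\phi\le\sup_{Q\in\mathcal R}\mathbb E_{Q^n}\phi+2n\eta+\frac{n^2}{2N}.$$

Let $\eta\to0$ and $N\to\infty$. ∎

For a forward model with invertible $T$, the hypothesis only needs to be checked for $f_1$, as one sees by conditioning on $h$. It holds, for example, when every finite set of coordinates of $f_1$ in some orthonormal basis has a density.

The reverse models in this proof have uncontrolled norms and almost no noise. We next construct models with neither defect.

### 3.2 Hiding a Signal in Gaussian Noise

The following lemma replaces a few random directions of a Gaussian sample by an arbitrary signal. That an unknown design covariance can conceal a regression signal is known from Verzelen and Gassiat (2018) and Kong and Valiant (2018). We need an explicit bound on the amplitude.

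**Lemma 3.** *Let $m\ge1$ and $d-m\ge2n$. Let $Z$ be an $n\times d$ standard Gaussian matrix, and let $V$ be an independent, uniformly distributed $d\times m$ matrix with orthonormal columns. For a fixed $n\times m$ matrix $F$, put*

$$Z'=\sqrt{\tfrac d{d-m}}\;Z(I-VV^\top)+FV^\top .$$

*Then*

$$\mathrm{TV}(Z',Z)\le\frac{nm}{d-m}+\frac{\|F\|_{\rm HS}^2}{\sqrt{d-n+1}} .$$

**Proof.** Both laws are invariant under right multiplication by orthogonal matrices. They therefore have the same conditional law given the $n\times n$ Gram matrix, and it suffices to compare Gram matrices. Write $W_\nu$ for a standard $n\times n$ Wishart matrix with $\nu$ degrees of freedom. Then

$$ZZ^\top\sim W_d,\qquad Z'Z'^\top\sim\tfrac d{d-m}W_{d-m}+FF^\top .$$

*Changing the degrees of freedom.* For real $\nu\ge2n$, the densities $p_\nu$ of $W_\nu/\nu$ form an exponential family in $\nu$. The sufficient statistic is $\frac12(\log\det w-\operatorname{tr}w)$. Up to a constant, the log-normalizer is

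$$\Lambda(\nu)=\frac{n\nu}2\log\frac2\nu+\sum_{i=1}^n\log\Gamma\Big(\frac{\nu-i+1}2\Big).$$

Since $(\log\Gamma)''(x)\le x^{-1}+x^{-2}$, the Fisher information satisfies

$$\Lambda''(\nu)\le\sum_{i=1}^n\Big[\frac{i-1}{2\nu(\nu-i+1)}+\frac1{(\nu-i+1)^2}\Big]\le\frac{4n^2}{\nu^2}.$$

By Cauchy–Schwarz, $\int|\partial_\nu p_\nu|\le2n/\nu$. Integrating over $\nu\in[d-m,d]$ gives

$$\mathrm{TV}\big(\tfrac d{d-m}W_{d-m},\,W_d\big)\le\frac{nm}{d-m}.$$

*Adding the signal.* Consider a shift of $W_d$ by $tvv^\top$, where $t\ge0$ and $\|v\|=1$. By rotation, take $v$ to be the last coordinate vector. The shift adds $t$ to the Schur complement of the leading $(n-1)\times(n-1)$ block. This complement is $\chi^2_k$ with $k=d-n+1\ge2$, and it is independent of the entries other than the $(n,n)$ entry (Muirhead, 1982, Theorem 3.2.10).

The $\chi^2_k$ density is unimodal and, by Stirling's inequality, bounded by $k^{-1/2}$. So the shift costs at most $t/\sqrt k$ in total variation. Applying this to each term in the spectral decomposition of $FF^\top$ gives $\mathrm{TV}(W_d+FF^\top,W_d)\le\|F\|_{\rm HS}^2/\sqrt k$. The triangle inequality finishes the proof. ∎

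### 3.3 Operators of Bounded Norm

We consider non-Gaussian signals superposed on rougher Gaussian processes.

**Condition G.** The law $P$ satisfies (1) with $T$ invertible, and

$$Tf_1=A_1+G_1,\qquad h=A_2+G_2,$$

where $A_1,A_2,G_1,G_2$ are independent and centered. For some $a>1$ and some orthonormal basis $(e_j)$ of $\mathscr H_2$:

- $G_i$ has independent Gaussian coordinates, with variances $\gamma_{ij}\asymp j^{-a}$;
- $\mathbb E\langle A_i,e_j\rangle^2\le Cj^{-a-2}$;
- $A_1$ is non-Gaussian and has injective covariance.

**Theorem 4 (Lower Bound).** *Let $P$ satisfy Condition G, and let $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for every $n$, every $L\ge C_\varepsilon n^{a/2+1/4}$ and every test $\phi$,*

$$\mathbb E_{P^n}\phi\le\sup_{Q\in\mathcal R_L}\mathbb E_{Q^n}\phi+\varepsilon .$$

*The supremum may be restricted to models whose noise $h'$ has one fixed Gaussian law, depending only on $P$.*

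**Proof.** Replacing $f_1$ by $Tf_1$ changes operator norms by at most a constant factor, so assume $T=I$. Put

$$G=G_1+G_2,\qquad\gamma_j=\gamma_{1j}+\gamma_{2j},\qquad S_0e_j=\frac{\gamma_{1j}}{\gamma_j}e_j,\qquad h'=G_1-S_0G .$$

Both $S_0$ and $I-S_0$ are invertible. The Gaussian element $h'$ is independent of $(A_1,A_2,G)$. Its coordinates are independent, with variances $\gamma_{1j}\gamma_{2j}/\gamma_j>0$.

*Step 1: truncation.* Fix an integer $\kappa\ge4$, large enough that the first $\kappa$ coordinates of $A_1$ are not jointly Gaussian. Constants below do not depend on $\kappa$. Let $J=\kappa n$, call $\operatorname{span}(e_1,\dots,e_J)$ the *head*, and let $\bar A_i$ be the projection of $A_i$ onto it.

Let $\bar P$ be the law obtained by replacing each $A_i$ with $\bar A_i$. Given all copies of $A_1$ and $A_2$, the two samples of $(f_1,h)$ are Gaussian and differ only in their means. Pinsker's and Jensen's inequalities give

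$$\mathrm{TV}(P^n,\bar P^n)^2\le\frac n4\sum_{i=1}^2\sum_{j>J}\frac{\mathbb E\langle A_i,e_j\rangle^2}{\gamma_{ij}}\le\frac C\kappa. \tag{3}$$

Under $\bar P$,

$$f_2=\bar A_1+\bar A_2+G,\qquad f_1=S_0f_2+R+h',\qquad R=(I-S_0)\bar A_1-S_0\bar A_2. \tag{4}$$

We will make $R$ a linear function of $f_2$.

*Step 2: storing $R$.* For $0\le\ell\le\log_2J$, let

$$I_\ell=\{j\le J:2^\ell\le j<2^{\ell+1}\},\qquad m_\ell=|I_\ell|,\qquad d_\ell=J2^\ell(\ell+1)^2 .$$

Let $B_0,B_1,\dots$ be consecutive blocks of indices starting at $J+1$, with $|B_\ell|=d_\ell$. Every index in $B_\ell$ is at most $3d_\ell$, and $d_\ell-m_\ell\ge d_\ell/2\ge2n$. Set

$$L_0^2=\kappa^an^{a+1/2},\qquad\beta_\ell^2=d_\ell^a/L_0^2 .$$

Let $R_\ell$ be the vector of coordinates of $R$ in $I_\ell$, and let $z_\ell=(\gamma_j^{-1/2}\langle G,e_j\rangle)_{j\in B_\ell}$. Given $d_\ell\times m_\ell$ matrices $V_\ell$ with orthonormal columns, modify $G$ by replacing each $z_\ell$ with

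$$z_\ell'=\sqrt{\tfrac{d_\ell}{d_\ell-m_\ell}}\,(I-V_\ell V_\ell^\top)z_\ell+\beta_\ell V_\ell R_\ell .$$

Let $Q_V$ be the law of the pair in (4) with this modified $G$ and the same $h'$.

Define an operator $D$ with range in the head by

$$\big(\langle Dy,e_j\rangle\big)_{j\in I_\ell}=\beta_\ell^{-1}V_\ell^\top\big(\gamma_j^{-1/2}\langle y,e_j\rangle\big)_{j\in B_\ell}.$$

Under $Q_V$ we have $Df_2=R$, and therefore

$$f_1=Sf_2+h',\qquad S=S_0+D,\qquad h'\perp\!\!\!\perp f_2 .$$

The blocks of $D$ have orthogonal domains and orthogonal ranges. Hence $\|D\|\le C\max_\ell d_\ell^{a/2}/\beta_\ell=CL_0$, and $\|S\|\le CL_0$.

*Step 3: $Q_V$ belongs to $\mathcal R$.* The operator $D$ maps into the head and vanishes on it. So $(S_0^{-1}D)^2=0$, and $S$ is invertible. By Cramér's theorem, the projection of $f_2$ onto the head is non-Gaussian.

Suppose $\langle f_2,v\rangle$ has variance zero. Then its conditional variance given $(A_1,A_2)$ is zero. Thus $v$ is supported on the blocks $B_\ell$, and $(\gamma_j^{1/2}\langle v,e_j\rangle)_{j\in B_\ell}$ lies in the range of $V_\ell$. Equivalently, $v=D^*w$ for some $w$ in the head. Now

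$$0=\operatorname{Var}\langle R,w\rangle\ge\operatorname{Var}\langle A_1,(I-S_0)w\rangle,$$

so $w=0$. The covariance of $f_2$ is therefore injective.

Suppose next that $Q_V$ has a forward representation $f_2=T'f_1+h''$. Let $\Pi$ project onto the span of the head and all the blocks. The pair $(x,y)=(\Pi f_1,\Pi f_2)$ is independent of $(I-\Pi)f_1$. In the identity

$$y=\Pi T'x+\Pi T'(I-\Pi)f_1+\Pi h'',$$

the term $\Pi T'(I-\Pi)f_1$ is uncorrelated with each of the other three, so it vanishes.

Let $S_1$ and $T_1$ be the restrictions of $S$ and $\Pi T'$ to the finite-dimensional range of $\Pi$. Put $\xi=\Pi h'$. Then $y\perp\!\!\!\perp\xi$, and the two forms

$$x=S_1y+\xi,\qquad\Pi h''=(I-T_1S_1)y-T_1\xi$$

are independent. The covariance matrices $K_x,K_y,K_\xi$ are nonsingular, and zero correlation gives

$$T_1=K_yS_1^\top K_x^{-1},\qquad(I-T_1S_1)K_yS_1^\top=T_1K_\xi .$$

So all four coefficient matrices are invertible. Proposition 1 makes $y$ Gaussian, a contradiction. Hence $Q_V\in\mathcal R_{CL_0}$.

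*Step 4: indistinguishability.* Draw the $V_\ell$ independently and uniformly, once for the whole sample. Condition on the $n$ copies of $(A_1,A_2)$. Apply Lemma 3 to each block, taking the rows of $F$ to be the copies of $\beta_\ell R_\ell$. The blocks are conditionally independent, and all other inputs to (4) are unchanged. Since $\mathbb E\|R_\ell\|^2\le C2^{-\ell(a+1)}$,

$$
\begin{aligned}
\mathrm{TV}(\bar P^n,\mathbb E_VQ_V^n)
&\le\sum_\ell\Big[\frac{2nm_\ell}{d_\ell}+\frac{Cn\,d_\ell^{a-1/2}\,2^{-\ell(a+1)}}{L_0^2}\Big]\\
&\le\frac2\kappa\sum_\ell(\ell+1)^{-2}+\frac C{\sqrt\kappa}\sum_\ell2^{-3\ell/2}(\ell+1)^{2a-1}\le\frac C{\sqrt\kappa}.
\end{aligned}
$$

Together with (3), this gives $\mathrm{TV}(P^n,\mathbb E_VQ_V^n)\le\varepsilon$ when $\kappa$ is large. Take $C_\varepsilon=C\kappa^{a/2}$. ∎

Theorem 4 also covers algorithms that never abstain, including that of Yang et al. If such an algorithm is right with probability $q$ under $P$, then it is wrong with probability at least $q-\varepsilon$ under one of the identifiable models $Q_V$.

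### 3.4 Principal Component Truncation

Discarding high-order components lowers the limit further.

**Proposition 5.** *Let $P$ be centered and square integrable. Let $\omega>0$ be the largest covariance eigenvalue of $f_1$, and let $\lambda_M>0$ be the $M$th largest of $f_2$. There is a law $Q$ with $\rho(Q)\le3\sqrt{\omega/\lambda_M}$ under which the first $M$ eigenfunctions of each curve, and the joint law of the $2M$ scores, are the same as under $P$.*

**Proof.** Let $\Pi_i$ project onto the first $M$ eigenfunctions of $f_i$. Put $x=\Pi_1f_1$ and $y=\Pi_2f_2$. Write the least squares decomposition as $x=S_My+R$. Then $\|S_M\|\le\sqrt{\omega/\lambda_M}$, and the covariance of $R$ has norm at most $\omega$.

Let $E$ be an isometry from the range of $\Pi_1$ into the kernel of $\Pi_2$, and put $t=\frac12\sqrt{\lambda_M/\omega}$. Take $Q$ to be the law of $(x,\,y+tER)$. The added term is orthogonal to $y$ and uncorrelated with it, and its covariance has norm at most $\lambda_M/4$. So the leading eigenfunctions and scores are unchanged. Finally,

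$$x=(S_M\Pi_2+t^{-1}E^*)(y+tER),$$

which is a reverse representation with zero noise and the required norm. ∎

Under $P$, a certificate that reads only these scores is therefore at most $3\sqrt{\omega/\lambda_M}$, with probability at least $1-\alpha$. If $\lambda_j\asymp j^{-a}$ and $M\le n$, this is $O(n^{a/2})$.

## 4. The Procedure

We now show that the additional factor $n^{1/4}$ in Theorem 4 can be attained.

Regress one score of $f_1$ on $f_2$. If a reverse model is true, any dependence between the residual and $f_2$ must come from an error in the fitted slope. Such an error also creates a linear correlation with $f_2$, and this correlation can be small only if the error has large norm. So the procedure bounds the dependence from below and the correlation from above.

The upper bound uses the usual U-statistic for a squared mean (see Chen and Qin, 2010), with a finite-sample correction.

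**Lemma 6.** *Let $W_1,\dots,W_N$, with $N\ge2$, be i.i.d. in a separable Hilbert space, with mean $\mu$ and $\|W_i\|\le B$. For $\delta\in(0,1)$, put*

$$U=\frac{\sum_{i\ne j}\langle W_i,W_j\rangle}{N(N-1)},\qquad\hat\Sigma=\frac1N\sum_iW_i\otimes W_i,\qquad\hat\sigma=\|\hat\Sigma\|_{\rm HS},$$

$$\hat\mu=\Big[2U_++\frac8{\delta^2}\Big(\frac{3\hat\sigma}N+\frac{B^2}{N^2}\Big)\Big]^{1/2}.$$

*Then $\|\mu\|\le\hat\mu$ with probability at least $1-3\delta$.*

**Proof.** Let $\Sigma=\mathbb E\hat\Sigma$, $\sigma=\|\Sigma\|_{\rm HS}$ and $m_4=\mathbb E\|W_1\|^4$. We have $\operatorname{Var}\langle W_1,\mu\rangle\le\sigma\|\mu\|^2$ and $\mathbb E\langle W_1,W_2\rangle^2=\sigma^2$. The variance formulas for U-statistics and averages give

$$\operatorname{Var}U\le\frac{4\sigma\|\mu\|^2}N+\frac{4\sigma^2}{N^2},\qquad\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le\frac{m_4}N. \tag{5}$$

The average of the $\|W_i\|^4$ is at most $N\hat\sigma^2$, and its variance is at most $B^4m_4/N$.

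Apply Chebyshev's inequality three times, and use $st\le(s^2+t^2)/2$. With probability at least $1-3\delta$,

$$\|\mu\|^2\le2U+\frac{8\sigma}{\delta N},\qquad\sigma\le\hat\sigma+\sqrt{\frac{m_4}{\delta N}},\qquad m_4\le2N\hat\sigma^2+\frac{B^4}{\delta N}.$$

The last two inequalities give $\sigma\le(3\hat\sigma+B^2/N)/\delta$. Substitute this into the first. ∎

### 4.1 Algorithm

A *probe* consists of

- a unit vector $u\in\mathscr H_1$;
- a 1-Lipschitz function $\varphi:\mathbb R\to[0,1]$ that vanishes outside an interval $[-\tau,\tau]$;
- a measurable function $g:\mathscr H_2\to[0,1]$.

Write $x=\langle f_1,u\rangle$ and $y=f_2$. Let $[z]_b$ denote $z$ clipped to $[-b,b]$.

**Algorithm 1 (certificate for one probe at level $\alpha$).**

1. Set $\delta=\alpha/5$, $N=\lfloor n/7\rfloor$ and $k=\lfloor\delta N/2\rfloor$. If $k=0$, return $0$. From disjoint pairs of observations, form three batches of $N$ differences $(\tilde x,\tilde y)=(x-x',y-y')$. Keep $N$ further observations as batch 4.

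2. From the first $k$ elements of batch 1, compute
$$\hat K=\frac1k\sum_i\tilde y_i\otimes\tilde y_i,\qquad\hat s=(\hat K+k^{-1/2}I)^{-1}\frac1k\sum_i\tilde x_i\tilde y_i .$$

3. From batch 2, compute
$$x_{\max}=\max_i|\tilde x_i|,\qquad\hat\lambda=\frac1{N^2}\sum_i\operatorname{dist}(\tilde y_i,\operatorname{ran}\hat K)^2,\qquad\mathscr C=\hat K+\hat\lambda I .$$
For $y\in\operatorname{ran}\mathscr C$, set $\Phi(y)=\mathscr C^{-1/2}y$ and $b(y)=N^{3/4}/(1+\|\Phi(y)\|)$, with the inverse taken on $\operatorname{ran}\mathscr C$. For other $y$, set both to zero.

4. From batch 3, compute
$$W_i=[\tilde x_i-\langle\hat s,\tilde y_i\rangle]_{b(\tilde y_i)}\,\Phi(\tilde y_i),$$
and obtain $\hat\mu$ from Lemma 6 with $B=N^{3/4}$. Let $\hat p$ be the fraction of this batch with $b(\tilde y_i)<2\tau+1$.

5. From batch 4, compute the unbiased sample covariance $\hat\Delta$ of $\varphi(x-\langle\hat s,y\rangle)$ and $g(y)$. Set
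$$\hat d=\big(|\hat\Delta|-\hat p-2/\sqrt{\delta N}\big)_+ .$$

6. Return
$$\hat L=\frac{\big(\hat d^{\,2}/\hat\mu-x_{\max}-\|\mathscr C^{1/2}\hat s\|\big)_+}{\sqrt{\hat\lambda}},$$
with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

To remove the choice of probe, use the tent functions $z\mapsto(r-|z-q|)_+$ with rational $q$ and rational $r\in(0,1]$. Let $\varphi$ be a tent, and let $g$ be a tent evaluated at $\langle y,v\rangle$. Let $u$ and $v$ range over countable dense subsets of the unit spheres. Enumerate these probes, run Algorithm 1 on the $j$th at level $2^{-j}\alpha$, and let $\hat L_n$ be the largest output. For each $n$, only finitely many runs have $k>0$.

### 4.2 Validity

**Theorem 7.** *For every $n$, the statistic $\hat L_n$ is a level-$\alpha$ certificate. No moment assumption is required.*

**Proof.** By a union bound, it suffices to treat one run of Algorithm 1. Suppose (2) holds. Then $x=\langle s,y\rangle+\xi$, where $s=S^*u$ and $\xi\perp\!\!\!\perp y$. The differenced noise $\tilde\xi=\xi-\xi'$ is symmetric.

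*Step 1: a scalar inequality.* Define

$$\bar\varphi(t)=\mathbb E\varphi(t+\xi),\qquad q_b(z)=\mathbb E[z+\tilde\xi]_b,\qquad\pi=\sup_t\Pr(|t+\xi|\le\tau).$$

The function $\bar\varphi$ takes values in $[0,\pi]$. It is $\pi$-Lipschitz, because $|\varphi'|\le\mathbf 1_{[-\tau,\tau]}$ almost everywhere.

By symmetry $q_b(0)=0$, so $q_b(z)=\int_0^z\Pr(|w+\tilde\xi|\le b)\,dw$. In particular, $zq_b(z)\ge0$ for all $b\ge0$. Moreover, $\Pr(|\tilde\xi|\le2\tau)\ge\pi^2$. Thus, for $z=t-t'$ and $b\ge2\tau+1$,

$$\big(\bar\varphi(t)-\bar\varphi(t')\big)^2\le\pi^2\min(z^2,1)\le zq_b(z). \tag{6}$$

*Step 2: dependence forces correlation.* Condition on batches 1 and 2. Let $\Delta$, $p$ and $\mu$ be the conditional means of $\hat\Delta$, $\hat p$ and $W_1$. For independent copies $y,y'$, put

$$t=\langle s-\hat s,y\rangle,\qquad t'=\langle s-\hat s,y'\rangle,\qquad z=t-t' .$$

Then $\Delta=\frac12\mathbb E[(\bar\varphi(t)-\bar\varphi(t'))(g(y)-g(y'))]$. Split this expectation according to whether $b(\tilde y)\ge2\tau+1$. By (6) and Cauchy–Schwarz,

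$$(|\Delta|-p)_+^2\le\mathbb E\big[zq_{b(\tilde y)}(z)\big]=\big\langle\mathscr C^{1/2}(s-\hat s),\mu\big\rangle. \tag{7}$$

The equality holds because $z=\langle\mathscr C^{1/2}(s-\hat s),\Phi(\tilde y)\rangle$ whenever $b(\tilde y)>0$.

*Step 3: sampling errors.* Lemma 6 gives $\|\mu\|\le\hat\mu$, except with probability $3\delta$. The conditional variances of $\hat\Delta$ and $\hat p$ are at most $1/(2N)$ and $1/(4N)$. Hence $\hat d\le(|\Delta|-p)_+$, except with probability $\delta$.

Now remove the conditioning. Given $\tilde y$, symmetry of $\tilde\xi$ implies that $|\tilde x|\ge|\langle s,\tilde y\rangle|$ with probability at least $1/2$. For an element of batch 1, exchangeability with batch 2 therefore gives

$$\Pr(|\langle s,\tilde y_i\rangle|>x_{\max})\le2\Pr(|\tilde x_i|>x_{\max})\le\frac2{N+1}.$$

A union bound over $i\le k$ shows that $\langle\hat Ks,s\rangle\le x_{\max}^2$, except with probability $\delta$.

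Outside these three exceptional events, (7) yields

$$\hat d^{\,2}\le\hat\mu\,\big(x_{\max}+\sqrt{\hat\lambda}\,\|S\|+\|\mathscr C^{1/2}\hat s\|\big).$$

So $\hat L\le\|S\|$ with probability at least $1-5\delta=1-\alpha$. Finally, let $\|S\|$ decrease to its infimum over all reverse representations. ∎

### 4.3 Growth of the Certificate

**Condition M.** The law $P$ is centered, $\mathbb E\|f_1\|^8+\mathbb E\|f_2\|^2<\infty$, and

$$\|\langle f_2,v\rangle\|_{L^8}\le C\|\langle f_2,v\rangle\|_{L^2}\quad\text{for all }v .$$

There is a bounded operator $S_*$ such that $f_1-S_*f_2$ is uncorrelated with $f_2$ but not independent of it.

The last requirement is the asymmetry on which LiNGAM relies: least squares in the wrong direction leaves a dependent residual.

**Theorem 8 (Upper Bound).** *Let $P$ satisfy Condition M.*

1. *If the covariance eigenvalues of $f_2$ satisfy $\lambda_j\asymp j^{-a}$ with $a>1$, then $n^{a/2+1/4}/\hat L_n=O_P(1)$.*
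2. *If the covariance of $f_2$ has finite rank, then $P^n(\hat L_n=\infty)\to1$.*

**Proof.** Some probe in the list has

$$\Delta_*=\operatorname{Cov}\big(\varphi(\langle f_1-S_*f_2,u\rangle),\,g(f_2)\big)\ne0 .$$

Otherwise, since tents span a dense subspace of $C_0(\mathbb R)$, all listed projections of $f_1-S_*f_2$ and $f_2$ would be independent. Their joint characteristic functional would then factor, contrary to Condition M.

We analyze the run for this probe. Its level is fixed, so $k\asymp N\asymp n$. Let $K$ be the covariance of $\tilde y$, and put $s_*=S_*^*u$. Minkowski's inequality and Condition M give, for every bounded operator $A$,

$$(\mathbb E\|A\tilde y\|^8)^{1/8}\le C(\mathbb E\|A\tilde y\|^2)^{1/2}. \tag{8}$$

*Step 1: the slope.* We have $\hat s-s_*=(\hat K+k^{-1/2}I)^{-1}w$, where

$$w=\frac1k\sum_i(\tilde x_i-\langle s_*,\tilde y_i\rangle)\tilde y_i-k^{-1/2}s_* .$$

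The summands are centered, so $\|w\|=O_P(n^{-1/2})$. It follows that $\|\hat s-s_*\|=O_P(1)$ and

$$\langle\hat K(\hat s-s_*),\hat s-s_*\rangle\le\langle w,\hat s-s_*\rangle=O_P(n^{-1/2}).$$

Since $\|\hat K-K\|_{\rm HS}=O_P(n^{-1/2})$, we obtain

$$\|\hat s\|=O_P(1),\qquad\|K^{1/2}(\hat s-s_*)\|=O_P(n^{-1/4}). \tag{9}$$

*Step 2: the whitening.* We claim that $\Omega=\mathscr C^{-1/2}K\mathscr C^{-1/2}$ satisfies

$$\|\Omega\|=O_P(1),\qquad\operatorname{tr}\Omega=O_P(n). \tag{10}$$

In the finite-rank case, $\hat K\to K$ on the finite-dimensional range of $K$. With probability tending to one, the two ranges coincide and $\hat\lambda=0$. This proves (10) in that case.

For polynomial decay we use the small-ball method (Koltchinskii and Mendelson, 2015). For $\lambda>0$, put

$$d(\lambda)=\operatorname{tr}K(K+\lambda I)^{-1}\le C\lambda^{-1/a},\qquad\mathcal V=\{v:\langle Kv,v\rangle=1,\ \lambda\|v\|^2\le1\}.$$

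By Hölder's inequality and Condition M, $\mathbb E|\langle\tilde y,v\rangle|\ge c_0>0$ on $\mathcal V$. Also, $\|(K+\lambda I)^{1/2}v\|^2\le2$ on $\mathcal V$. Symmetrization, contraction and Cauchy–Schwarz therefore give

$$\mathbb E\sup_{v\in\mathcal V}\Big|\frac1k\sum_i|\langle\tilde y_i,v\rangle|-\mathbb E|\langle\tilde y,v\rangle|\Big|\le4\sqrt{\frac{2d(\lambda)}k}.$$

Write $\lambda_*=n^{-a}$ and take $\lambda=t\lambda_*$. With probability at least $1-Ct^{-1/(2a)}$, the supremum is at most $c_0/2$. On that event $\langle\hat Kv,v\rangle\ge c_0^2/4$ on $\mathcal V$, and hence $K\preceq4c_0^{-2}\hat K+t\lambda_*I$. Since $t$ is arbitrary,

$$K+\lambda_*I\preceq O_P(1)\,(\hat K+\lambda_*I). \tag{11}$$

Let $\Pi$ project onto $\ker\hat K$. Then $\Pi\preceq\lambda_*(\hat K+\lambda_*I)^{-1}$, so (11) gives $\operatorname{tr}\Pi K=O_P(n^{1-a})$. Since $\hat K$ has rank at most $k$, we also have

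$$\operatorname{tr}\Pi K\ge2\sum_{j>k}\lambda_j\ge cn^{1-a}.$$

Given batch 1, $N\hat\lambda$ is an average of $N$ independent copies of $\|\Pi\tilde y\|^2$. By (8) and Chebyshev's inequality, $N\hat\lambda/\operatorname{tr}\Pi K\to1$ in probability. Thus

$$\hat\lambda/\lambda_*=O_P(1),\qquad\lambda_*/\hat\lambda=O_P(1). \tag{12}$$

Now (11) and (12) give $K+\lambda_*I\preceq O_P(1)\mathscr C$, which implies (10).

*Step 3: the correlation.* Take expectations conditionally on batches 1 and 2. Let $r=\tilde x-\langle\hat s,\tilde y\rangle$, and let $W^0=r\Phi(\tilde y)$ be the unclipped version of $W$. By (9), $\|r\|_{L^8}=O_P(1)$. From (8)–(10) and Cauchy–Schwarz,

$$\|\mathbb EW^0\|=\|\mathscr C^{-1/2}K(s_*-\hat s)\|=O_P(n^{-1/4}),$$

$$\mathbb E[W^0\otimes W^0]\preceq O_P(1)\,\Omega,\qquad\mathbb E\big[r^4(1+\|\Phi(\tilde y)\|)^4\big]=O_P(n^2).$$

By Markov's inequality, clipping occurs with probability $O_P(n^2/N^3)=O_P(n^{-1})$. Cauchy–Schwarz in each unit direction then gives $\|\mu-\mathbb EW^0\|=O_P(n^{-1/2})$.

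Clipping multiplies $W^0$ by a number in $[0,1]$. So, in the notation of Lemma 6,

$$\|\mu\|^2=O_P(n^{-1/2}),\qquad\sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma=O_P(n),\qquad m_4=O_P(n^2).$$

By (5), $U=O_P(n^{-1/2})$ and $\hat\sigma=O_P(n^{1/2})$. Since $B^2/N^2=N^{-1/2}$, we conclude that $\hat\mu=O_P(n^{-1/4})$.

*Step 4: the remaining terms.* By (9) and the Lipschitz property of $\varphi$, $\hat\Delta\to\Delta_*$ in probability. By (10) and Markov's inequality, $\hat p=O_P(n^{-1/2})$. Hence $\hat d\to|\Delta_*|>0$ in probability. Moreover, $x_{\max}=O_P(n^{1/8})$ and $\|\mathscr C^{1/2}\hat s\|=O_P(1)$.

For every $\varepsilon>0$, the numerator of $\hat L$ is therefore at least $c_\varepsilon n^{1/4}$ with probability at least $1-\varepsilon$, for all large $n$. Part 1 follows from (12). Part 2 follows because $\hat\lambda=0$ with probability tending to one. ∎

## 5. The Sharp Rate and an Example

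**Corollary 9.** *Let $P$ satisfy Condition G. Suppose that $A_1$ and $A_2$ have independent coordinates, whose $L^8$ norms are at most a common constant times their $L^2$ norms.*

1. *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all large $n$ and every level-$\alpha$ certificate $\hat L$,*
$$P^n\big(\hat L_n>c_\varepsilon n^{a/2+1/4}\big)\ge1-\varepsilon,\qquad P^n\big(\hat L>C_\varepsilon n^{a/2+1/4}\big)\le\alpha+\varepsilon .$$

2. *Fix $0<\alpha<\beta<1$. Let $n(L)$ be the least sample size at which some test has size at most $\alpha$ on $\mathcal R_L$ and power at least $\beta$ at $P$. Then*
$$n(L)\asymp L^{4/(2a+1)}\qquad(L\to\infty).$$

**Proof.** The coordinates of $f_2$ are independent, with variances of order $j^{-a}$. The moment requirements of Condition M follow from the Marcinkiewicz–Zygmund and Minkowski inequalities. The least squares operator is given by

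$$TS_*e_j=\frac{\operatorname{Var}\langle Tf_1,e_j\rangle}{\operatorname{Var}\langle f_2,e_j\rangle}\,e_j .$$

These ratios lie in $(0,1)$, so $S_*$ is bounded.

Some coordinate of $A_1$ is non-Gaussian. By Cramér's theorem and Proposition 1 with $d=1$, the corresponding residual is not independent of $\langle f_2,e_j\rangle$. So Condition M holds. Both parts now follow from Theorems 4, 7 and 8, using the tests $\mathbf 1\{\hat L>L\}$ and $\mathbf 1\{\hat L_n>L\}$. ∎

**Example.** On $L^2[0,1]$, let $e_j(t)=\sqrt2\sin((j-\frac12)\pi t)$. Take Brownian motions $G_1,G_2$ and uniform variables $U_{ij}$ on $[-1,1]$, all independent. Set

$$f_1=G_1+\sum_jj^{-2}U_{1j}e_j,\qquad f_2=f_1+G_2+\sum_jj^{-2}U_{2j}e_j .$$

The causal operator is the identity, every principal component score is non-Gaussian, and no reverse representation exists. Corollary 9 applies with $a=2$. From $n$ pairs of curves one can exclude reverse operators up to norm of order $n^{5/4}$, and no further. From the first $n$ population scores of each curve, one cannot get beyond order $n$.

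## 6. Conclusion

For random vectors, the asymmetry behind LiNGAM lets a finite sample rule out the reverse direction altogether (Theorem 8, part 2). For infinite-dimensional random functions it does not (Theorem 2). An error guarantee for Func-LiNGAM therefore needs a further restriction on the competing models. When that restriction is a bound on the operator norm, the largest bound that $n$ observations can handle has order $n^{1/4}\lambda_n^{-1/2}$.

This rate is attained for every law satisfying Condition M with polynomial eigenvalue decay. It is optimal at every law in Corollary 9, and so cannot be improved over that larger class. We do not claim that it is optimal at each individual law in the larger class. The constants in Algorithm 1 were chosen for a short proof and are too conservative for small samples.

## References

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 2010.

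K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*, 2021.

K. Genin and C. Mayo-Wilson. Statistical decidability in linear, non-Gaussian causal models. *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.

S. G. Ghurye and I. Olkin. A characterization of the multivariate normal distribution. *Annals of Mathematical Statistics*, 33, 1962.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

K. Li and R. Tan. Functional causal discovery via conditional covariance ordering. arXiv:2609.27256, 2026.

A. R. Lundborg, R. D. Shah, and J. Peters. Conditional independence testing in Hilbert spaces with applications to functional data analysis. *Journal of the Royal Statistical Society B*, 84, 2022.

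R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

M. M. Müller, Y. Luo, and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765, 2025.

S. Roy, R. K. W. Wong, and Y. Ni. Directed cyclic graph for causal discovery from multivariate functional data. arXiv:2310.20537, 2023.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

T.-L. Yang, K.-Y. Lee, K. Zhang, and J. Suzuki. Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641, 2024.

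F. Zhou, K. He, K. Wang, Y. Xu, and Y. Ni. Functional Bayesian networks for discovering causality from multivariate functional data. *Biometrics*, 79, 2023.
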